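# Few Precomputed Flows Suffice for Adaptive Network Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much adaptivity is needed to protect a single-commodity flow against the failure of at most Γ arcs. The adaptive model of Bertsimas, Nasrabadi, and Stiller allows a different flow in each of the $O(m^\Gamma)$ scenarios of a network with $m$ arcs. Their path-based model allows one routing, and can lose a factor linear in Γ. We show that a short list of flows, prepared in advance, closes this gap up to a factor $1-\varepsilon$ in every directed network with real capacities.

If a routing loses only the paths that contain a failed arc, the length of the list depends on Γ and ε alone. For fixed Γ it is at most $(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$, and some networks require $\Omega(\varepsilon^{-\Gamma})$ flows. The list and a near-optimal first-stage flow can be computed in fixed-parameter time. If the selected flow may not use any failed arc, we prove that $m^{o(1)}$ flows suffice for fixed Γ and ε.

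*Subject classifications:* network flows; robust optimization; finite adaptability; network interdiction.

## 1. Introduction

A network that is exposed to failures needs both spare capacity and a way to use it. Bertsimas et al. (2013) study two models that differ in the second respect. In their adaptive model, a flow $x$ is installed, at most Γ arcs fail, and a maximum flow is then routed within what remains of $x$. In their path-based model, which goes back to Aneja et al. (2001), the routes are fixed in advance and every route that contains a failed arc is lost.

Rerouting is valuable. Bertsimas et al. (2016) prove that the best path-based flow can be worse than the network interdiction value by a factor of $\Gamma+1$, and by no more. They also show that the gap between the path-based and adaptive optima can be linear in Γ. These optimization problems are NP-hard (Wood 1993, Bertsimas et al. 2013, Disser and Matuschke 2020), the path-based one already for $\Gamma=2$ (Matuschke 2025).

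Many applications lie between the two models. A pipeline operator can switch to an emergency routing, but each such routing may have to be tested and approved beforehand. The operator therefore keeps a list of routings and selects one after the failure. We ask how long this list must be in order to guarantee almost as much as unrestricted rerouting.

This is a question of finite adaptability, a concept introduced by Bertsimas and Caramanis (2010). When the constraints are uncertain, the general answers are discouraging. Exact optimality may require every second-stage solution (Hanasusanto et al. 2015), and polynomially many policies may give a poor approximation (El Housni and Goyal 2018). The bounds of Kurtz (2024) grow with the dimension of the uncertainty, which here is the number of arcs.

For unit capacities, Menger's theorem gives an answer. If θ units survive any Γ failures, there are $\theta+\Gamma$ arc-disjoint paths, and their θ-subsets form a suitable list. Also for unit capacities, Ahi et al. (2025) construct a small family that contains a maximum flow for each single failure. They show that for two failures such a family must grow with the network. Our benchmark is the worst-case value, as in the adaptive model, so their lower bound does not apply.

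For real capacities we know of no earlier bound better than $O(m^\Gamma)$. Rounding the capacities does not help, because arcs that are individually negligible may together carry all of the flow.

**Our contribution.** The results hold for every directed network with one source and one sink.

1. If the selected routing is evaluated as in the path-based model, then
$$(1/\varepsilon)^{O(\Gamma^2\log(2\Gamma)+\Gamma\log\log(4/\varepsilon))}$$
routings guarantee a fraction $1-\varepsilon$ of the adaptive value (Theorem 1). This number is independent of the network and of the capacities.
2. For small ε, some networks require $(1/\varepsilon)^{\Omega(\Gamma)}$ routings (Theorem 2).
3. For rational data, a near-optimal first-stage flow and its list can be computed deterministically in time $f(\Gamma,\varepsilon)$ times a polynomial (Theorem 3).
4. If the selected flow must avoid the failed arcs completely, then for fixed Γ and ε a list of $(\log m)^{O(\sqrt{\log m})}=m^{o(1)}$ flows suffices (Theorem 4). This is an existence result, and we do not know whether any dependence on $m$ is necessary.

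**Structure of the paper.** In §2 we define the problem. In §3 we show that a bounded number of subflows suffices to cancel, approximately, the flow on any given arc. In §4 we combine this with rerouting in residual networks and prove the first three results. In §5 we remove the remaining flow from the failed arcs by means of conditioned random walks. The final section contains our conclusions.

## 2. The K-Adaptive Maximum Flow Problem

Let $G=(V,E)$ be a directed graph with $m$ arcs, source $s$, sink $t$, and capacities $u\in\mathbb R_+^E$. Parallel arcs are allowed. A *flow* is a nonnegative arc vector that satisfies conservation at all nodes other than $s$ and $t$. It is *feasible* if it is at most $u$, and *acyclic* if its support contains no directed cycle. A *subflow* of $y$ is a flow $z\le y$. We write $\mathrm{Val}(y)$ for the value of $y$, and $y(F)=\sum_{e\in F}y_e$.

Some arcs may be *protected*. A *scenario* is a set $F$ of at most $\Gamma\ge1$ unprotected arcs. Node failures reduce to this setting by node splitting. We call $u$ *θ-resilient* if

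$$u(\delta^+(S)\setminus F)\ge\theta\quad\text{for every $s$-$t$-cut $S$ and every scenario $F$.}\tag{1}$$

By the max-flow min-cut theorem, the largest such θ is the network interdiction value. If the capacity vector is a first-stage flow $x$, the largest such θ is the adaptive value $\mathrm{AVal}(x)$.

For flows $y^1,\dots,y^K$ with given path decompositions, the *guaranteed value* is

$$\min_F\ \max_{1\le i\le K}\ \sum_{P:\,P\cap F=\emptyset}y^i_P .$$

> **K-Adaptive Maximum Flow Problem**
>
> *Input:* A network with capacities $u$, and integers Γ and $K$.
>
> *Task:* Find a feasible flow $x$ and $K$ subflows of $x$, with path decompositions, whose guaranteed value is maximum.

For $K=1$ this is the path-based robust flow problem. With one subflow for each scenario it is the adaptive maximum flow problem.

We construct lists of two kinds. Given $u$ and θ:

- An *ε-menu* is a list of feasible flows of value θ such that, in every scenario $F$, some member $y$ has $y(F)\le\varepsilon\theta$.
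- A *strict ε-menu* is a list of feasible flows of value at least $(1-\varepsilon)\theta$ such that, in every scenario $F$, some member $y$ has $y(F)=0$.

Both have guaranteed value at least $(1-\varepsilon)\theta$ under any path decomposition. Cancelling cycles only decreases arc values, so we take all members to be acyclic. Our theorems concern arbitrary θ-resilient capacities. The statements about the adaptive model follow by taking $u=x$ and $\theta=\mathrm{AVal}(x)$.

## 3. Cancelling the Flow on an Arc

We can free an arc by deleting the paths through it, but different arcs call for different sets of paths. In this section we show that a bounded list of subflows serves all arcs, up to a small error. We begin with an inequality for weighted acyclic digraphs.

**Lemma 1.** *Consider an acyclic digraph with arc weights $a\ge0$. Suppose that for all distinct nodes $p,q$ there is a set $X$ with $p\in X$, $q\notin X$, and $a(\delta^+(X))\le1$. Let $W(p,q)$ be the sum, over all $p$-$q$-paths, of the product of the arc weights. Then $W(p,q)\le1$ for all $p,q$.*

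**Proof.** Fix a topological order. We have $W(p,p)=1$, and $W(p,q)=0$ if $q$ precedes $p$. For the other pairs we use induction on the distance from $p$ to $q$ in the order. Every $p$-$q$-path leaves $X$, so

$$W(p,q)\le\sum_{e=(v,v')\in\delta^+(X)}W(p,v)\,a_e\,W(v',q).$$

In a nonzero term we have $p\le v<v'\le q$. Both of its $W$-factors are therefore at most 1 by induction, and the sum is at most $a(\delta^+(X))\le1$. □

Let $y$ be an acyclic flow of value at most $d$, where $d>0$. Let $r$ be a positive integer, $\gamma=d/r$, and $w>\gamma$. For arcs $e,f$ that carry at least $w$, write $e\prec f$ if $w-\gamma$ units can be sent from the head of $e$ to the tail of $f$ within the capacities $y$. Equivalently, $y(\delta^+(X))\ge w-\gamma$ whenever $X$ contains the head of $e$ but not the tail of $f$.

**Lemma 2.** *The relation $\prec$ is a strict partial order, and each of its antichains has fewer than $16r^2$ elements.*

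**Proof.** The relation is irreflexive because $y$ is acyclic. Suppose that $e\prec f\prec f'$, and let $X$ contain the head of $e$ but not the tail of $f'$. If the tail of $f$ is outside $X$, or the head of $f$ is inside $X$, one of the two given relations yields $y(\delta^+(X))\ge w-\gamma$. Otherwise $f\in\delta^+(X)$, and $y_f\ge w$. Thus $\prec$ is transitive.

Let $e_1,\dots,e_N$ be an antichain. Decompose $y$ into paths. For each $i$, mark at $e_i$ some of the paths through $e_i$, of total weight exactly $w$, splitting paths into copies if necessary. Let $b_{ij}$ be the weight of the paths that are marked at $e_i$ and whose next mark is at $e_j$. These weights define an acyclic digraph on $\{1,\dots,N\}$. All row and column sums of $b$ are at most $w$, and $\sum_{i,j}b_{ij}\ge Nw-d$.

For $i\ne j$, choose $X$ containing the head of $e_i$ but not the tail of $e_j$, with $y(\delta^+(X))<w-\gamma$. Let $X'$ be the set of indices $l\ne j$ for which the head of $e_l$ lies in $X$. Then $i\in X'$ and $j\notin X'$. If a path has consecutive marks $l\in X'$ and $l'\notin X'$, it leaves $X$ between the heads of $e_l$ and $e_{l'}$. These portions of the path are arc-disjoint, so $b(\delta^+(X'))\le w-\gamma$.

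Lemma 1 thus applies to the weights $b/(w-\gamma)$. For the matrix $A=b/w$, it gives

$$(A^n)_{ij}\le(1-\gamma/w)^n\le e^{-n\gamma/w}.$$

On the other hand, $\mathbf 1-A\mathbf 1$ is nonnegative with sum at most $d/w$, and the column sums of every power of $A$ are at most 1. Hence each multiplication by $A$ lowers the sum of all entries by at most $d/w$, so $\mathbf 1^TA^n\mathbf 1\ge N-nd/w$. Taking $n=\lfloor Nw/(2d)\rfloor$, we obtain

$$N/2\le N^2e^{1-N/(2r)}.$$

Therefore $N\le2r\ln(2eN)<4r\sqrt N$. □

**Lemma 3.** *There is a list of at most $16r^3$ subflows of $y$, including the zero flow, such that for every arc $e$ some member $z$ satisfies*

$$\mathrm{Val}(z)=z_e\quad\text{and}\quad y_e-z_e\le 2d/r .$$

**Proof.** The zero flow serves all arcs with $y_e<2\gamma$. For $j=2,\dots,r$, put $w=j\gamma$ and consider the arcs with $w\le y_e<w+\gamma$. By the theorem of Dilworth (1950), a finite partial order can be partitioned into as many chains as its largest antichain has elements. By Lemma 2, these arcs thus split into fewer than $16r^2$ chains.

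Given a chain $f_1\prec\dots\prec f_n$, send $w-\gamma$ units from $s$ to $f_1$, across $f_1$, from $f_1$ to $f_2$, and so on until $t$. Each connection exists within the capacities $y$. For the first and last connections this follows from a path decomposition of $y$. The connections occupy disjoint intervals of a topological order and contain no arc of the chain.

The result is therefore a subflow of value $w-\gamma$ that carries $w-\gamma$ on every $f_i$. It serves all arcs of the chain. The list has at most $1+16r^2(r-1)\le16r^3$ members. □

## 4. Menus of Size Independent of the Network

Let $K(\Gamma,\varepsilon)$ be the least number such that every θ-resilient network, for every $\theta\ge0$, has an ε-menu of at most this size.

**Theorem 1.** *For $\Gamma\ge1$ and $0<\varepsilon\le1/2$,*

$$\ln K(\Gamma,\varepsilon)\le 8\Gamma\ln\frac1\varepsilon\cdot\Big(\Gamma(11+6\ln\Gamma)+\log_2\big(8\Gamma\ln\tfrac1\varepsilon\big)\Big).$$

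The proof starts from a single flow with a weak guarantee and repeatedly squares the error. The first lemma is the capacity truncation behind the factor $\Gamma+1$ of Bertsimas et al. (2016) and Baffier et al. (2016). We include its short proof.

**Lemma 4.** $K(\Gamma,\Gamma/(\Gamma+1))=1$.

**Proof.** Reduce to $\theta/(\Gamma+1)$ every unprotected capacity that exceeds this value. A cut with more than Γ reduced arcs still has capacity at least θ. In any other cut the reduced arcs form a scenario, so its capacity is at least θ by (1). Hence the reduced network has a flow $y$ of value θ, and $y(F)\le\Gamma\theta/(\Gamma+1)$ in every scenario. □

**Lemma 5.** *For every $\varepsilon>0$ and every positive integer $r$,*

$$K(\Gamma,\varepsilon^2+2\Gamma/r)\le K(\Gamma,\varepsilon)^2\,(16r^3)^\Gamma .$$

**Proof.** Assume $\theta>0$, and take an ε-menu. For each member $y$, subtract a flow from the list that Lemma 3 provides with $d=\theta$. Apply Lemma 3 to the remainder and subtract again, for Γ steps in total. All possible choices together produce at most $(16r^3)^\Gamma$ subflows $y'$ of $y$.

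For each $y'$, form the residual network. An arc $e$ has a forward copy of capacity $u_e-y'_e$, which is protected if and only if $e$ is, and a protected backward copy of capacity $y'_e$. After the failure of the forward copies of a scenario $F$, a cut $S$ has residual capacity

$$u(\delta^+(S)\setminus F)-y'(\delta^+(S)\setminus F)+y'(\delta^-(S))\ \ge\ u(\delta^+(S)\setminus F)-\mathrm{Val}(y').\tag{2}$$

The residual network is thus $\theta'$-resilient for $\theta'=\theta-\mathrm{Val}(y')$. Take an ε-menu for it, and augment $y'$ by each member in turn. Altogether we obtain at most $K(\Gamma,\varepsilon)^2(16r^3)^\Gamma$ feasible flows of value θ.

Now fix a scenario $F$, and choose $y$ with $y(F)\le\varepsilon\theta$. In the $i$th subtraction, choose the subflow that serves the $i$th arc of $F$, or the zero flow if $i>|F|$. Then

$$y'(F)\le2\Gamma\theta/r\quad\text{and}\quad\theta'\le y(F)\le\varepsilon\theta .$$

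Some member of the residual menu puts at most $\varepsilon\theta'\le\varepsilon^2\theta$ on the forward copies of $F$. The corresponding augmented flow puts at most $(\varepsilon^2+2\Gamma/r)\theta$ on $F$. □

**Proof of Theorem 1.** Define

$$\varepsilon_i=\exp\Big(-\frac{2^i+1}{4\Gamma}\Big),\qquad r_i=\Big\lceil\frac{8\Gamma^2}{\varepsilon_i^2}\Big\rceil\le\frac{9\Gamma^2}{\varepsilon_i^2},\qquad \kappa_i=\ln K(\Gamma,\varepsilon_i).$$

Since $\varepsilon_0\ge\Gamma/(\Gamma+1)$, Lemma 4 gives $\kappa_0=0$. Moreover, $\varepsilon_{i+1}=\varepsilon_i^2e^{1/(4\Gamma)}\ge\varepsilon_i^2+2\Gamma/r_i$. By Lemma 5,

$$\kappa_{i+1}\le2\kappa_i+\Gamma\ln(16r_i^3)\le2\kappa_i+\Gamma(11+6\ln\Gamma)+\tfrac32\,2^i .$$

Dividing by $2^{i+1}$ and summing yields $\kappa_L\le2^L\big(\Gamma(11+6\ln\Gamma)+L\big)$. Let $L$ be the least integer with $2^L\ge4\Gamma\ln(1/\varepsilon)$. Then $\varepsilon_L\le\varepsilon$ and $2^L\le8\Gamma\ln(1/\varepsilon)$, which proves the bound. □

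### 4.1. Lower Bounds

The next result applies to every list of path-based flows, and hence to both kinds of menus.

**Theorem 2.** *Let $0<\varepsilon\le1/8$. There is a θ-resilient network with three nodes and no protected arcs in which every list of feasible flows with guaranteed value at least $(1-\varepsilon)\theta$ has at least*

$$\max\{(32\varepsilon)^{-\Gamma/2},\ (4\Gamma\varepsilon)^{-\Gamma}\}$$

*members. Its capacity vector is itself a flow.*

**Proof.** Let θ be a positive integer and $n=\theta+\Gamma$. Join $v$ to $t$ by $n$ unit arcs. Join $s$ to $v$ by $n'$ arcs of capacity $\theta/(n'-\Gamma)$, where $n'$ is so large that their total capacity is $\theta+\tau$ with $\tau\le\min\{\varepsilon\theta,\Gamma\}$. This network is θ-resilient. An additional arc $(t,v)$ of capacity $\Gamma-\tau$ makes the capacities a flow and lies on no $s$-$t$-path.

Consider a member of the list. Its paths put at most $\theta+\tau$ on the unit arcs in total. Raise these loads within $[0,1]$ until they sum to $\theta+\tau$, and write them as $1-d_i$. Then $\sum_i d_i=\Gamma-\tau$. If this member retains $(1-\varepsilon)\theta$ after the failure of a set $F$ of Γ unit arcs, then $d(F)\ge\Gamma-2\varepsilon\theta$. Since $d(F)+d(F')\le\Gamma+|F\cap F'|$, any two such sets satisfy

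$$|F\cap F'|\ge\Gamma-4\varepsilon\theta .$$

For $\theta=\lceil1/(4\varepsilon)\rceil-1$ this forces $F=F'$. The list then needs $\binom n\Gamma\ge(4\Gamma\varepsilon)^{-\Gamma}$ members.

For $\theta=\lfloor\Gamma/(8\varepsilon)\rfloor$ it forces $|F\cap F'|\ge j=\lceil\Gamma/2\rceil$. One member then serves at most a fraction $\binom\Gamma j(\Gamma/n)^j\le2^\Gamma(8\varepsilon)^{\Gamma/2}=(32\varepsilon)^{\Gamma/2}$ of the Γ-sets. We take the better of the two choices of θ. □

For fixed Γ and $\varepsilon\to0$, Theorems 1 and 2 determine $\log K(\Gamma,\varepsilon)$ up to a factor $O(\log\log(1/\varepsilon))$.

### 4.2. Computing the First-Stage Flow

Let OPT denote the adaptive maximum flow value.

**Theorem 3.** *For rational data and $0<\varepsilon\le1/2$, a deterministic algorithm finds a feasible flow $x$, a number $\theta\ge(1-\varepsilon)\mathrm{OPT}$, and an ε-menu for $x$ and θ whose size obeys the bound of Theorem 1. Its running time is a function of Γ and ε times a fixed polynomial in the input size.*

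**Proof.** For given capacities and θ, run the construction of Theorem 1 without checking (1). It consists of maximum flow computations, cycle cancellations, and chain partitions, and the last are found by bipartite matching. The number of recursive calls, the growth factor of the networks, and the factor by which denominators grow depend only on Γ and ε.

The construction can fail only in Lemma 4. A minimum cut then gives a violated inequality (1) in the current residual network. By (2), the same cut violates (1) in each preceding network. The procedure therefore returns either a menu or a violated inequality (1).

For fixed θ, consider the polytope of feasible flows $x$ that are θ-resilient. The ellipsoid method finds a point of a rational polytope, or proves it empty, with polynomially many calls to a separation routine (Grötschel et al. 1988). At each queried point, we check the flow constraints and then run our procedure with capacities $x$. We stop as soon as a menu is returned. This yields either a flow with a menu or a proof that $\mathrm{OPT}<\theta$.

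Finally, try $\theta=u(E)(1-\varepsilon)^i$ for $i=0,1,\dots$ until a menu is found. As the value of a linear program with coefficients in $\{0,\pm1\}$, OPT is zero or at least $2^{-p}$ for a polynomial $p$ in the input size. Polynomially many trials in the input size and $1/\varepsilon$ therefore suffice. If all of them fail, we return the zero flow. □

## 5. Strict Menus

A member of an ε-menu may still put a little flow on the failed arcs. Its surviving part therefore depends on the scenario. In the standard definition of finite adaptability, the selected solution must be feasible as it stands. This corresponds to a strict menu.

**Theorem 4.** *Let $0<\varepsilon\le1/2$. Every θ-resilient network with $m\ge3$ arcs has a strict ε-menu of size*

$$\Big(\frac{\Gamma\ln m}{\varepsilon}\Big)^{O(\Gamma^2\log(2\Gamma)\sqrt{\ln m})},$$

*where the implied constant is absolute.*

By Theorem 1 we may assume that the failed arcs carry very little flow. One member of the menu must then avoid many such arcs at once. Deleting the paths through all of them could delete the entire flow, so we divert these paths instead. Lemma 6 provides one diversion that changes the flow only slightly in a quadratic sense. Lemma 7 shows that many diversions can be combined.

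Throughout this section, $k=\lceil\sqrt{\ln m}\rceil$ and $r_0=e^{-2k}$. Note that $mr_0^k\le1/2$.

### 5.1. A Single Diversion

The proof below borrows three standard ideas: balls of random radius, as in Linial and Saks (1993); the equilibrium measure of potential theory; and the exponential moment argument of Khas'minskii (1959). We prove what we need from each.

**Lemma 6.** *Let $y$ be an acyclic flow of value 1, and let $\nu\ge0$ be weights on its support, of total $\|\nu\|$. Let $H$ be a nonempty set of at most $m$ arcs with $w\le y_e\le2w$, where $w>0$. Suppose that $Q>0$ satisfies*

$$2wQ<r_0\quad\text{and}\quad\beta:=(2/w)^{16/Q}\le2 .$$

*Then there are a nonempty set $Z\subseteq H$ and a flow $y'\le\beta y$ of value 1 that vanishes on $Z$, such that*

$$\sum_e\nu_e\Big(\frac{y'_e}{y_e}-1\Big)^2\le\frac{600\,Q^k}{r_0}\,\|\nu\|\,\frac{|Z|}{|H|}.\tag{3}$$

**Proof.** The hypotheses imply $Q\ge16$.

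*Step 1: Turning $H$ into nodes.* Decompose $y$ into paths, and cut every path just before each of its arcs in $H$. Form an auxiliary acyclic network on $\{s\}\cup H\cup\{t\}$ with one arc for each piece, including any empty first piece. This arc carries the weight of its path.

Every flow in the auxiliary network gives a flow of the same value in $G$. Under this map, $y'_e/y_e$ is a fixed convex combination of the corresponding ratios for the pieces that contain $e$. Distribute $\nu_e$ over these pieces with the same coefficients. By convexity, it suffices to prove the lemma in the auxiliary network.

From now on, $H$ is the set of internal nodes, and the flow $y_v$ through $v\in H$ lies in $[w,2w]$. We put $y_s=1$.

*Step 2: Choosing a region.* Consider the random walk that leaves each node along an arc chosen in proportion to $y$ and stops at $t$. Started at $s$, it visits node $v$ with probability $y_v$ and uses arc $a$ with probability $y_a$. Let $g(v,c)$ be the probability that the walk started at $v$ visits $c$, so that $g(c,c)=1$.

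In reverse topological order on $H$, define

$$\alpha_v=1-\sum_{c\in H\text{ after }v}\alpha_c\,g(v,c)^k .$$

For $c\ne v$, the number $g(v,c)$ is the average of $g(v',c)$ over the next node $v'$ of the walk. Induction and Jensen's inequality thus show that the sum lies in $[0,1]$. Hence

$$0\le\alpha_v\le1\quad\text{and}\quad\sum_{c\in H}\alpha_c\,g(v,c)^k=1\qquad(v\in H).$$

For $c\in H$ and $r\in[r_0,1]$, let

$$Z=\{v\in H:g(v,c)\ge r\},\qquad N=\{v\in H:g(v,c)\ge r/Q\},$$

and let $E_N$ be the set of arcs with an end in $N$. We have $c\in Z\subseteq N$.

Give the pairs $(c,r)$ the measure $\alpha_c\,kr^{k-1}dr$. For fixed $v\in H$, the pairs with $v\in Z$ have measure at least $\sum_c\alpha_c(g(v,c)^k-r_0^k)\ge1/2$. The pairs with $v\in N$ have measure at most $\sum_c\alpha_c(Qg(v,c))^k=Q^k$.

Consequently, for any nonnegative arc weights σ, the integral of $\sigma(E_N)$ is at most $2Q^k\|\sigma\|$, and the integral of $|Z|$ is at least $|H|/2$. Some pair therefore satisfies

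$$\sigma(E_N)\le4Q^k\|\sigma\|\,|Z|/|H| .\tag{4}$$

We now construct $y'$ for an arbitrary pair. The weights σ, which will not depend on the pair, are specified at the end.

*Step 3: The diversion.* Put $M=\{s\}\cup(H\setminus N)$. Let $h(p)$ be the probability that the walk from $p$ visits $Z$. From any node of $Z$ it reaches $c$ with probability at least $r$, so $h(p)\le g(p,c)/r$. Thus

$$h(s)\le2w/r_0\quad\text{and}\quad h(p)\le1/Q\quad(p\in M).$$

A *leg* is the part of the walk from a node $p\in M$ to the next node of $M\cup\{t\}$. It is *bad* if it visits $Z$, and *good* otherwise. Let $b(p)\le1/Q$ be the probability that the leg from $p$ is bad.

Modify the walk by drawing each leg conditioned on being good. Let $y'_a$ be the probability that the modified walk from $s$ uses $a$. Then $y'$ is a flow of value 1 that avoids $Z$.

*Step 4: The upper bound.* Let $B$ be the sum of $b(p)$ over the nodes of $M$ on the original walk. For a start at $p\in M$, the expectation $\mathbb E_pB$ is the expected number of bad legs. At least $j$ bad legs occur with probability at most $h(p)Q^{1-j}$, so

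$$\mathbb E_pB\le2h(p)\le2/Q.\tag{5}$$

We have $e^{QB/8}\le\prod_p(1+Qb(p)/4)$, where the product runs over the visited nodes of $M$. Expand this product, listing the nodes of each term in the order of their visits. By the Markov property and (5), the terms of degree $j$ have total expectation at most $2^{-j}$. Hence $\mathbb E_se^{QB/8}\le2$.

The modification multiplies the probability of a good leg from $p$ by $1/(1-b(p))\le e^{2b(p)}$. For $p\in M$, Jensen's inequality now gives

$$\frac{y'_p}{1-b(p)}\le y_p\,\mathbb E_s\big[e^{2B}\mid p\text{ is visited}\big]\le y_p\,(2/y_p)^{16/Q}\le\beta y_p .\tag{6}$$

Summing over the legs that contain a given arc yields $y'\le\beta y$.

*Step 5: The change at a node.* Fix $v\in H$. For an arc $a=(p,q)$, put

$$D_a=g(q,v)-g(p,v)+\mathbf 1[p=v].$$

Along any $s$-$t$-path these numbers sum to $\mathbf 1[v\text{ is visited}]-y_v$. Under the original walk they are martingale differences. Therefore $\sum_ay_aD_a^2=y_v(1-y_v)$, and the arc weights $\pi^v_a=y_aD_a^2/y_v$ have total at most 1.

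Let $D$ denote the sum of the $D_a$ over one leg. Since $\mathbb E_pD=0$,

$$y'_v-y_v=\sum_{p\in M}y'_p\,\mathbb E_p[D\mid\text{good}]=-\sum_{p\in M}\frac{y'_p}{1-b(p)}\,\mathbb E_p[D\,\mathbf 1_{\rm bad}].$$

By (6) and the Cauchy–Schwarz inequality,

$$(y'_v-y_v)^2\le4\Big(\sum_{p\in M}y_pb(p)\Big)\Big(\sum_{p\in M}y_p\,\mathbb E_p[D^2\mathbf 1_{\rm bad}]\Big).$$

The first sum is $\mathbb E_sB\le4w/r_0$. In the second sum, enlarge the event that the leg is bad to the event that its first arc enters $N$. The larger event is determined by the first step, so the cross terms of the martingale differences vanish. All arcs of such a leg lie in $E_N$. The second sum is thus at most $\sum_{a\in E_N}y_aD_a^2$. Since $y_v\ge w$, we obtain

$$(y'_v/y_v-1)^2\le(16/r_0)\,\pi^v(E_N).\tag{7}$$

This also holds for $v=s$, with $\pi^s=0$.

*Step 6: The change on an arc.* Let $a$ be an arc with tail $p$. If $a\in E_N$, then $(y'_a/y_a-1)^2\le1$ because $\beta\le2$. Otherwise $a$ is a good leg by itself, and $y'_a/y_a=(y'_p/y_p)/(1-b(p))$. In this case

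$$(y'_a/y_a-1)^2\le8(y'_p/y_p-1)^2+8b(p).$$

Let $\omega^p$ be the distribution of the first arc of the original walk from $p$, so that $b(p)\le\omega^p(E_N)$. Let $\chi^a$ be the unit weight on $a$. By (7), in both cases

$$(y'_a/y_a-1)^2\le\sigma^a(E_N),\qquad\text{where }\ \sigma^a=\chi^a+8\omega^p+(128/r_0)\,\pi^p .$$

The weights $\sigma=\sum_a\nu_a\sigma^a$ do not depend on $(c,r)$, and $\|\sigma\|\le137\|\nu\|/r_0$. A pair that satisfies (4) therefore gives (3). □

### 5.2. Avoiding Many Light Arcs

For $0<\eta\le1/2$, define

$$\lambda=\frac{6\ln m}{\eta},\qquad\ell=\ln\frac{4m}\eta,\qquad Q=64\lambda\ell,\qquad w_0=\frac{r_0}{3Q}.$$

**Lemma 7.** *Let $x$ be an acyclic flow of value 1 on at most $m$ arcs. There is a list of $Q^{O(k)}$ subflows of $x$, each of value at least $1-\eta$, such that every arc with $x_e\le w_0$ is unused by some member.*

**Proof.** Restrict the network to the support of $x$, and let $U$ be any set of arcs with $x_e\le w_0$. We first find one subflow that avoids many arcs of $U$. For a flow $y$ of value 1, put

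$$\Phi(y)=\sum_e\exp\big(\lambda(y_e/x_e-1)\big),\qquad n(y)=|\{e\in U:y_e=0\}|.$$

Choose $y$ to minimize $\Phi(y)-m\,n(y)$ over all flows of value 1, with no capacity constraints. The minimum exists because the function is lower semicontinuous and, the network being acyclic, its domain is compact. Comparison with $x$ gives

$$\Phi(y)\le m(1+n(y))\le m^3,\tag{8}$$

and hence $y\le(1+\eta/2)x$.

Let $U'=\{e\in U:y_e>\eta/(2m)\}$. We claim that

$$|U'|\le T(1+n(y)),\qquad\text{where }T=4800\,\ell\lambda^2Q^k/r_0 .\tag{9}$$

Suppose that $U'\neq\emptyset$. Grouping its arcs by powers of two, we find $w\ge\eta/(2m)$ and $H\subseteq U'$ with $|H|\ge|U'|/(2\ell)$ and $w\le y_e\le2w$ on $H$. The hypotheses of Lemma 6 hold, because $2w\le\frac52w_0<r_0/Q$ and

$$\beta\le e^{16\ell/Q}\le1+1/(2\lambda).$$

Apply that lemma with $\nu_e=\exp(\lambda(y_e/x_e-1))$ on the support of $y$, and obtain $Z$ and $y'$.

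The support of $y'$ lies in that of $y$. For small τ of either sign, $y+\tau(y'-y)$ is thus a flow of value 1 with the same support as $y$. By the minimality of $y$, the derivative of Φ in this direction is zero. With $\xi_e=\lambda(y'_e-y_e)/x_e$, this says that $\sum_e\nu_e\xi_e=0$.

We have $\xi_e\le1$, and $\exp(\xi)-1-\xi\le\xi^2$ for all $\xi\le1$. Also, $n(y')\ge n(y)+|Z|$. Using minimality once more, and then (3), we get

$$m|Z|\le\Phi(y')-\Phi(y)\le\sum_e\nu_e\xi_e^2\le4\lambda^2\,\frac{600\,Q^k}{r_0}\,\Phi(y)\,\frac{|Z|}{|H|}.$$

Together with (8), this proves (9).

Delete from a path decomposition of $y$ all paths that meet $U\setminus U'$, and divide the remainder by $1+\eta/2$. The deleted paths have weight at most $\eta/2$. We thus obtain a subflow of $x$ of value at least $1-\eta$ that avoids $U\setminus U'$. Since $n(y)\le|U\setminus U'|$, inequality (9) implies

$$|U\setminus U'|\ge\frac{|U|}{2T+2}\qquad\text{whenever }|U|\ge2T .$$

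Start with all arcs that have $x_e\le w_0$, and repeat this construction on those not yet avoided. After $O(T\ln m)$ rounds, fewer than $2T$ remain. For each remaining arc, take the subflow of $x$ obtained by deleting the paths through it, which loses at most $w_0\le\eta$. Add $x$ itself, which serves the arcs outside its support. The list has $O(T\ln m)=Q^{O(k)}$ members. □

**Proof of Theorem 4.** The case $\theta=0$ is trivial, so we scale to $\theta=1$. Put $\eta=\varepsilon/\Gamma$. If $\eta<1/m$, one flow for each scenario gives a list of size at most $(m+1)^\Gamma$, which is within the stated bound. Assume that $\eta\ge1/m$.

Take a $(w_0/2)$-menu from Theorem 1. Replace each member by the list that Lemma 7 provides for it, scaling to value 1 and back. Perform this replacement Γ times in total. Every flow that arises has value at least $(1-\eta)^\Gamma\ge1-\varepsilon\ge1/2$.

Given a scenario $F$, start with a member $y$ that has $y(F)\le w_0/2$. In every descendant of $y$, each arc of $F$ carries at most a fraction $w_0$ of the value. In the $i$th replacement we can therefore choose a subflow that avoids the $i$th arc of $F$. Later subflows avoid that arc as well. The final list is thus a strict ε-menu.

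It remains to count its members. Put $L=\ln(2/w_0)=2k+\ln(6Q)$. Since $\eta\ge1/m$, we have $L=O(\ln m)$. Thus $\ln L$ is both $O(k)$ and $O(\ln Q)$, and so $L\ln L=O(k\ln Q)$. By Theorem 1 and Lemma 7, the logarithm of the number of members is

$$O\big(\Gamma^2\log(2\Gamma)\,L+\Gamma L\ln L+\Gamma k\ln Q\big)=O\big(\Gamma^2\log(2\Gamma)\,k\ln Q\big).$$

Since $Q=(\Gamma\ln m/\varepsilon)^{O(1)}$, the theorem follows. □

## 6. Conclusions

We have shown that the worst-case benefit of rerouting can be obtained, up to a factor $1-\varepsilon$, from a short list of flows. If paths through failed arcs are simply lost, the length of the list does not depend on the network. If the selected flow must avoid the failed arcs, a subpolynomial length suffices for every fixed Γ and ε.

Two questions remain open. The first is whether strict menus can also be bounded in terms of Γ and ε alone. The second concerns the dependence on Γ: for small fixed ε, our results place $\log K(\Gamma,\varepsilon)$ between $\Omega(\Gamma)$ and $O(\Gamma^2\log\Gamma)$.
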